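# Minimax Rates for Sparse Principal Component Analysis in Frequency Domain

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the compression of a $d$-dimensional stationary time series into $q$ dynamic principal components that load on $s$ coordinates. Suppose that the $\alpha$-mixing coefficients are at most $\exp(-c_1u^{\gamma_1})$ with $\gamma_1\ge1$. We show that the minimax excess compression error from $T$ observations is of order
$$\frac{s\{q(\log T)^{1/\gamma_1}+\log(ed/s)\}}{T},$$
provided that $s\ge2q$ and $qs\log(ed/s)\le T^{1-\varepsilon}$. The previous bound was $(\log T)^{3/2}q^{3/2}s\sqrt{\log d/T}$. The optimal rate is attained by an orthogonal iteration that pools all frequencies and returns filters of length $O(\log T)$. It runs in polynomial time whenever the previous bound applies and is nontrivial. We also determine the minimax rates for estimating the spectral density matrix and its principal subspace uniformly in frequency.

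## 1 Introduction

A high dimensional time series can often be recovered almost entirely from a few filtered series. We ask how accurately the best filters can be learned from a sample. For independent data this is sparse principal component analysis (PCA), whose minimax squared error is of order $s\{q+\log(ed/s)\}/T$ (Cai et al., 2013; Vu and Lei, 2013). Efficient methods include convex relaxation (Vu et al., 2013) and truncated power iterations (Ma, 2013; Yuan and Zhang, 2013; Wang et al., 2014).

For dependent data, one line of work stays in the time domain. Wang et al. (2013) and Fujimori et al. (2021) estimate sparse eigenvectors of the marginal covariance matrix. Their target is a single subspace, so it does not exploit leads and lags between coordinates.

A second line works in the frequency domain, where Brillinger (1969) identified the optimal filters. Sun et al. (2018), Fiecas et al. (2019) and Zhang and Wu (2021) estimate large spectral density matrices, and Chang et al. (2022) obtain Gaussian approximations for the entrywise errors under mixing. The work closest to ours is Lu, Chen, Zhu, Han and Liu (2016), who introduced sparse PCA in the frequency domain and proved the bounds in the table below. Namdari et al. (2024) extend their analysis of principal subspaces to estimators localized in frequency. We know of no better bound for the compression error in this model, and of no matching lower bounds.

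The table compares the rates for $d\ge T$, the regime of Lu et al. We write $m=(\log T)^{1/\gamma_1}\le\log T$.

| Loss | Lu et al. (2016) | Minimax rate |
|---|---|---|
| Spectral density, sparse operator norm, uniform in frequency | $\sqrt{s\log d\,\log^3T/T}$ | $\sqrt{ms\log d/T}$ |
| Principal subspace, uniform in frequency | $\sqrt{qs(q\vee\log d)\log^3T/T}$ | $\sqrt{ms(q+\log d)/T}$ |
| Excess compression error | $\sqrt{q^3s^2\log d\,\log^3T/T}$ | $s(qm+\log d)/T$ |

We make three contributions. First, we determine the optimal compression error. The cost $s\log d$ of finding the support is paid once for the whole spectrum, while the second row pays it $m$ times. Hence no bound that is uniform in frequency can give the third row. Second, we prove matching lower bounds for all three losses, including the logarithms. Third, we weaken the assumptions. A moment of order above four replaces exponential tails, only one eigengap is needed, and $O(\log T)$ frequencies suffice.

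Several of our tools are borrowed. The quadratic behavior of the excess error is known for static PCA (Reiss and Wahl, 2020), and additive rates are familiar from group sparse regression (Lounici et al., 2011). Power iteration on fresh batches appears in Hardt and Price (2014). We aggregate blocks by the multivariate median-of-means principle of Lugosi and Mendelson (2019). Its implementation uses the reweighting of Dalalyan and Minasyan (2022) and the Gaussian rounding of Depersin and Lecué (2022) and Hopkins et al. (2020). Its analysis combines the Gaussian perturbation of Catoni and Giulini (2017) with Cantor-type blocking as in Merlevède et al. (2011). For other median-of-means results under mixing, see Lovas and Tukora (2026).

### 1.1 Notation System

We write $A^\dagger$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The quantity $\|A\|_{\mathrm{op},s}$ is the supremum of $|v^\dagger Av|$ over unit vectors $v\in\mathbb C^d$ with at most $s$ nonzero entries. For Hermitian $A$, every entry is bounded in modulus by $\|A\|_{\mathrm{op},2}$. The matrix $A_I$ is $A$ with the rows outside $I$ set to zero. A *frame* is a $d\times q$ matrix with orthonormal columns. Throughout, $1\le q\le s\le d$, $q<d$, and
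$$m=(\log T)^{1/\gamma_1},\qquad \ell=\log(ed/s)+\log\log T .$$
The positive constants $c,C$ depend only on the constants in the assumptions. All results are for $T\ge T_0$, where $T_0$ has the same dependence. The $o(1)$ terms are uniform in $d,s,q$.

### 1.2 Paper Organization

Section 2 defines the compression error. Section 3 treats the spectral density matrix. Section 4 gives the compression algorithm, its rates and the lower bounds. The proofs are in the appendices.

## 2 Background

We observe $X_1,\dots,X_T$ from a strictly stationary, mean-zero process in $\mathbb C^d$. Put
$$R_h=\mathbb E X_hX_0^\dagger,\qquad S(\omega)=\sum_{h\in\mathbb Z}R_he^{-2\pi ih\omega}.$$
Let $\lambda_1(\omega)\ge\dots\ge\lambda_d(\omega)\ge0$ be the eigenvalues of $S(\omega)$. Let $\Pi(\omega)$ be the projection onto its $q$ leading eigenvectors, and let $\Pi^\perp=\mathbf I-\Pi$.

### 2.1 Optimality Characterization of PCA

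Compress the series with a filter whose transfer function is $\mathbf B(\omega)\in\mathbb C^{q\times d}$, and recover it with $\mathbf C(\omega)\in\mathbb C^{d\times q}$. The mean squared error is $\int_0^1\|(\mathbf I-\mathbf{CB})S^{1/2}\|_F^2$, and it is smallest when $\mathbf{CB}=\Pi$ (Brillinger, 1969). The *excess compression error* is
$$\mathcal E(\mathbf B,\mathbf C)=\int_0^1\Big\{\|(\mathbf I-\mathbf{CB})S^{1/2}\|_F^2-\operatorname{tr}(\Pi^\perp S)\Big\}\,d\omega .$$
This is the quantity bounded in Theorem 4.3 of Lu et al. (2016).

Suppose $0\preceq P\preceq\mathbf I$ and $\operatorname{tr}P=q$, and put $a=\operatorname{tr}(\Pi^\perp P)=\operatorname{tr}(\Pi(\mathbf I-P))$. The identity $S(\Pi-P)=S\Pi(\mathbf I-P)-S\Pi^\perp P$ gives the curvature bounds (cf. Vu et al., 2013)
$$(\lambda_q-\lambda_{q+1})\,a\le\operatorname{tr}\{S(\Pi-P)\}\le\lambda_1a,\qquad \|P-\Pi\|_F^2\le2a. \tag{2.1}$$
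If $P=UU^\dagger$ for a frame $U$, then $\|P-\Pi\|_F^2=2a=2\|\Pi^\perp U\|_F^2$.

## 3 Spectral Density Matrix Estimation

Let $C_0$ be a large integer, depending only on the constants in Assumptions 1–3 below. Set
$$M=\lceil C_0m\rceil,\quad N=\lceil C_0\log T\rceil,\quad L=4N,\quad G=\{0,1/L,\dots,(L-1)/L\}.$$
For a set $B$ of consecutive times, define
$$\widehat R_{B,h}=\frac1{|B|}\sum_{t\in B}X_{t+h}X_t^\dagger,\qquad \widehat S_B(\omega)=\sum_{|h|\le M}\widehat R_{B,h}e^{-2\pi ih\omega},\qquad S_M=\mathbb E\widehat S_B .$$

The *$K$-blocking* of a segment of $n$ observations is defined as follows. Put $b=\lfloor n/(8K)\rfloor$ and cut the last $4bK$ times of the segment into $K$ intervals of length $4b$. Let $B_k$ be the second quarter of the $k$th interval, and let $\widehat S_k=\widehat S_{B_k}$. In all our uses $b\ge\max(M,\log^3T)$. Thus the first half of the segment is unused, and the observations entering $\widehat S_k$ and $\widehat S_{k'}$ are at least $b|k-k'|$ apart.

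We pass from $G$ to all frequencies with the de la Vallée Poussin operator
$$\mathcal Vf(\omega)=\frac1L\sum_{\omega'\in G}(2F_{2N}-F_N)(\omega-\omega')f(\omega'),\qquad F_n(\omega)=\sum_{|h|<n}\Big(1-\frac{|h|}n\Big)e^{2\pi ih\omega}.$$
The Fourier coefficients of the kernel equal one for $|h|\le N$ and vanish for $|h|\ge2N$. So $\mathcal V$ reproduces trigonometric polynomials of degree at most $N$. Both Fejér kernels are nonnegative and have mean one over $[0,1)$ and over every shift of $G$. The triangle and Cauchy–Schwarz inequalities therefore give, for any seminorm $\|\cdot\|_\circ$,
$$\sup_\omega\|\mathcal Vf\|_\circ\le3\max_G\|f\|_\circ,\qquad \int_0^1\|\mathcal Vf\|_F^2\le\frac9L\sum_{\omega\in G}\|f(\omega)\|_F^2. \tag{3.1}$$

Let $\mathcal N$ be the union, over all supports of size $s$, of $1/4$-nets of the corresponding unit spheres. We can take $|\mathcal N|\le\binom ds9^{2s}$. Every Hermitian $A$ then satisfies $\|A\|_{\mathrm{op},s}\le2\max_{v\in\mathcal N}|v^\dagger Av|$.

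Block the first $\lfloor T/2\rfloor$ observations with $K=\lceil C_0s\ell\rceil$. For $\omega\in G$, let $H(\omega)$ be a Hermitian minimizer of
$$\max_{v\in\mathcal N}\Big|v^\dagger Hv-\operatorname*{median}_{k\le K}\operatorname{Re}\,v^\dagger\widehat S_k(\omega)v\Big|. \tag{3.2}$$
Our estimator is $\widehat S=\mathcal VH$.

**Assumption 1.** For every $\omega$, the matrix $\Pi(\omega)$ has at most $s$ nonzero rows, and $\lambda_q(\omega)-\lambda_{q+1}(\omega)\ge\delta>0$.

**Assumption 2.** Let $\alpha(u)$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(X_t:t\le0)$ and $A'\in\sigma(X_t:t\ge u)$. There are $c_1>0$ and $\gamma_1\ge1$ such that $\alpha(u)\le\exp(-c_1u^{\gamma_1})$ for all $u\ge1$.

**Assumption 3.** There are $\nu>4$ and $\sigma$ such that $\mathbb E|v^\dagger X_0|^\nu\le\sigma^\nu$ for all unit vectors $v$.

**Assumption 4.** For a fixed $\varepsilon\in(0,1)$, we have $qs\log(ed/s)\le T^{1-\varepsilon}$.

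**Theorem 3.1.** Let Assumptions 2–4 hold with $q=1$.

(a) With probability at least $1-e^{-2\ell}$,
$$\sup_\omega\|\widehat S(\omega)-S(\omega)\|_{\mathrm{op},s}\le C\sqrt{ms\ell/T}.$$

(b) Suppose also that $\mathbb P(|v^\dagger X_0|\ge x)\le2\exp(-c_2x^{\gamma_2})$ for all unit $v$ and $x\ge0$. Assume $1/\gamma:=1/\gamma_1+2/\gamma_2>1$ and $(s\ell)^{2/\gamma-1}m^3\le T$. Then the conclusion of (a) holds for the Hermitian part of $\widehat S_B$, where $B=\{M+1,\dots,(\lfloor T/M\rfloor-1)M\}$.

**Remark 3.1.** Problem (3.2) is a linear program, and it has polynomial size for $s=2$. Part (b) gives an explicit estimator for every $s$. Its conditions are those of Lu et al. (2016, Theorem 3.3), up to logarithmic factors in the sample size. Their factor $M^{3/2}$ becomes $M^{1/2}$.

## 4 Dynamic Component Analysis

We first describe the algorithm and then state its rates.

### 4.1 Pooled Orthogonal Iteration and Interpolation

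Appendix A computes initial frames $U^{(0)}(\omega)$, $\omega\in G$, from the first half of the sample. It uses convex programs if
$$s^2\log d\,\log^3T\le T, \tag{4.1}$$
and a search over supports otherwise. It also defines a robust average, called $\mathrm{Center}$.

From the second half of the sample, take consecutive segments of lengths $n_p=\lfloor T/\{4(N-p+1)^2\}\rfloor$, $p=1,\dots,N$. They fit because $\pi^2/24<1/2$. Put $\widehat s=\min(d,C_0s)$.

The algorithm acts on a set $\Omega$ of frequencies, and we use two versions.

- *Pooled version:* $\Omega=G$ and $K=\lceil C_0(qM+\ell)\rceil$.
- *Local version:* $\Omega$ is a single point of $G$ and $K=\lceil C_0(q+\ell)\rceil$.

Write $\|Y\|_\Omega^2=|\Omega|^{-1}\sum_{\omega\in\Omega}\|Y(\omega)\|_F^2$.

**Algorithm 1.** For $p=1,\dots,N$:

1. Round the real and imaginary parts of $U^{(p-1)}$ toward zero to multiples of $T^{-2}$. Call the result $\bar U$.
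2. Form the $K$-blocking of segment $p$. For each row $j$, put $Z_{jk}=(e_j^\dagger\widehat S_k(\omega)\bar U(\omega))_{\omega\in\Omega}$, viewed in $\mathbb R^{2q|\Omega|}$. Let row $j$ of $(Y(\omega))_{\omega\in\Omega}$ be $\mathrm{Center}(Z_{j1},\dots,Z_{jK})$.
3. Let $\widehat J$ consist of the $\widehat s$ rows with the largest $\|Y_{\{j\}}\|_\Omega$.
4. Let $U^{(p)}(\omega)$ be a frame supported on $\widehat J$ whose range contains that of $Y(\omega)_{\widehat J}$.

Run the pooled version once, or the local version at each point of $G$. Frames are defined only up to rotation, so we interpolate the projections. Put
$$\widetilde\Pi=\mathcal V\big(U^{(N)}U^{(N)\dagger}\big),$$
and let $\widehat\Pi(\omega)$ be the projection onto the $q$ leading eigenvectors of $\widetilde\Pi(\omega)$.

For the pooled version, we recover a smooth frame by the transport equation of Kato (1966). Solve
$$W'=(\widehat\Pi'\widehat\Pi-\widehat\Pi\widehat\Pi')W, \tag{4.2}$$
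starting from a frame $W(0)$ of the range of $\widehat\Pi(0)$. Write $W(1)=W(0)e^{i\Gamma}$ with $\Gamma$ Hermitian and $\|\Gamma\|\le\pi$, and set $\widehat U(\omega)=W(\omega)e^{-i\omega\Gamma}$. Let $\widehat{\mathbf C}$ be the Fourier sum of $\widehat U$ of degree $\lceil C\log T\rceil$, for a large constant $C$, and let $\widehat{\mathbf B}=\widehat{\mathbf C}^\dagger$. If $\widehat\Pi$ is not smooth, output zero filters.

### 4.2 Theoretical Results

**Theorem 4.1.** Under Assumptions 1–4, the local version satisfies, with probability at least $1-e^{-\ell}$,
$$\sup_\omega\|\widehat\Pi(\omega)-\Pi(\omega)\|_F\le C\sqrt{\frac{ms(q+\ell)}T}.$$

Our main result shows that pooling removes the factor $m$ from the cost of the support.

**Theorem 4.2.** Under Assumptions 1–4, the pooled version satisfies, with probability at least $1-e^{-\ell}$,
$$\mathcal E(\widehat{\mathbf B},\widehat{\mathbf C})+\int_0^1\|\widehat\Pi-\Pi\|_F^2\,d\omega\le C\,\frac{s\{q(\log T)^{1/\gamma_1}+\log(ed/s)\}}T .$$
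On this event, the filters have $O(\log T)$ coefficients and involve at most $C_0s$ coordinates.

Let $\mathcal G$ be the class of real Gaussian processes that satisfy Assumptions 1 and 2 and have $\sup_\omega\|S(\omega)\|\le3\delta$. These processes satisfy Assumption 3 when $\sigma^2\ge3\nu\delta$. They satisfy the tail bound in Theorem 3.1(b) when $\gamma_2\le2$ and $\delta$ is small enough in terms of $c_2,\gamma_2$.

**Theorem 4.3.** Let Assumption 4 hold and let $s\ge2q$. For each inequality below and every estimator, there is a process in $\mathcal G$ under which the inequality holds with probability at least $1/4$:

(a) $\mathcal E(\widehat{\mathbf B},\widehat{\mathbf C})\ge c\,s\{qm+\log(ed/s)\}/T$;

(b) $\sup_\omega\|\widehat\Pi-\Pi\|_F^2\ge c\,ms\{q+\log(ed/s)\}/T$;

(c) for $q=1$, $\ \sup_\omega\|\widehat S-S\|_{\mathrm{op},s}^2\ge c\,ms\log(ed/s)/T$.

Thus Theorem 4.2 is optimal for all such $T,d,s,q$. Theorems 3.1 and 4.1 are optimal when, in addition, $d\ge s\log T$.

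**Remark 4.1.** Theorem 4.3 of Lu et al. (2016) assumes $(s\log d)^{2/\gamma-1}\log T\lesssim T\lesssim d$ with $\gamma<1$. Its rate is below the trivial order $q$ only if $qs^2\log d\log^3T\le T$. In that case (4.1) holds. Assumption 4 also holds, since
$$(qs\log d)^2\le(qs^2\log d)(s\log d)\lesssim T^{1+\gamma/(2-\gamma)}.$$
Up to a constant, our rate is then at most the square of theirs divided by $q^2s\log^3T$. For bounded $q$ it is $s\log d/T$, the rate of static sparse PCA with independent data.

**Remark 4.2.** Under (4.1), the method consists of polynomially many matrix factorizations and convex programs of polynomial size, followed by one linear differential equation and Fourier integration. We treat these operations as exact. Outside (4.1), our initialization takes time exponential in $s$. A computational barrier near $T\asymp s^2$ is expected already for independent data (Berthet and Rigollet, 2013). The tuning uses $s$, $q$ and the model constants, and we have not optimized the dependence on those constants.

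## A Algorithms for Initialization and Aggregation

**Algorithm 2** ($\mathrm{Center}$). Given $Z_1,\dots,Z_K\in\mathbb R^D$, let $x$ be their coordinatewise median. Repeat the following $\lceil\log_2D\rceil$ times, and then output $x$.

1. Minimize $\|\sum_kw_k(Z_k-x)(Z_k-x)^\top\|$ subject to $0\le w_k\le2/K$ and $\sum_kw_k=1$.
2. Replace $x$ by $\sum_kw_kZ_k$.

**Algorithm 3** (Initialization). Do the following at each $\omega\in G$.

- If (4.1) holds, compute $\widehat S$ with sparsity level $2$, and let $\rho$ be its error bound in Theorem 3.1(a). Let $P$ maximize $\operatorname{tr}(\widehat SP)-\rho\sum_{j,k}|P_{jk}|$ over $0\preceq P\preceq\mathbf I$, $\operatorname{tr}P=q$. Let $I$ index the $s$ rows of $P$ with the largest norms. Let $U^{(0)}$ consist of $q$ leading left singular vectors of $P_I$, chosen with support in $I$.
- Otherwise, compute $\widehat S$ with sparsity level $\min(2s,d)$. Let $U^{(0)}$ maximize $\operatorname{tr}(U^\dagger\widehat SU)$ over frames with at most $s$ nonzero rows.

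**Lemma A.1.** With probability at least $1-4e^{-2\ell}$, we have $L\max_G\|\Pi^\perp U^{(0)}\|_F^2=o(1)$.

*Proof.* Theorem 3.1(a) applies at both sparsity levels with $\varepsilon/2$ in place of $\varepsilon$. The corresponding value of $\ell$ is at least $\ell-\log2$. We work on the event it provides.

In the first case, let $\Delta=P-\Pi$ and let $J$ be the row support of $\Pi$. By (2.1) and the optimality of $P$,
$$\frac\delta2\|\Delta\|_F^2\le\rho\sum_{j,k}\big(|\Delta_{jk}|+|\Pi_{jk}|-|P_{jk}|\big)\le2\rho\sum_{j,k\in J}|\Delta_{jk}|\le2\rho s\|\Delta\|_F .$$
The matrix $P_I$ is a best approximation of $P$ with $s$ rows, and $U^{(0)}U^{(0)\dagger}P_I$ is a best approximation of $P_I$ of rank at most $q$. Hence
$$\|\Pi^\perp U^{(0)}\|_F=\|(\mathbf I-U^{(0)}U^{(0)\dagger})\Pi\|_F\le2\|P_I-\Pi\|_F\le4\|\Delta\|_F\le16s\rho/\delta.$$
By (4.1), $Ls^2\rho^2\le Cs^2\log^2T\,(\log d+\log\log T)/T=o(1)$.

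In the second case, $\Delta=U^{(0)}U^{(0)\dagger}-\Pi$ has rank at most $2q$ and at most $2s$ nonzero rows. Therefore
$$\frac\delta2\|\Delta\|_F^2\le\operatorname{tr}\{(\widehat S-S)\Delta\}\le\sqrt{2q}\,\|\widehat S-S\|_{\mathrm{op},2s}\|\Delta\|_F.$$
This gives $L\|\Delta\|_F^2\le CLqms\ell/T=o(1)$. □

## B Proof of Theorem 3.1

The next two lemmas hold under Assumptions 2 and 3. They are proved in Appendix E.

**Lemma B.1.** We have $\|R_h\|\le C\exp(-c|h|^{\gamma_1})$. There is a constant $C_*$ such that, for all vectors $u_h,v_h$,
$$\mathbb E\Big|\sum_{|h|\le M}u_h^\dagger(\widehat R_{B,h}-R_h)v_h\Big|^2\le\frac{C_*}{|B|}\sum_{|h|\le M}\|u_h\|^2\|v_h\|^2 .$$

In particular, $\sup_\omega\|S\|\le\bar\lambda$ for a constant $\bar\lambda$, and $\sup_\omega\|S-S_M\|\le1/T$ for $C_0$ large.

**Lemma B.2.** Consider a $K$-blocking with $K\le T$ and $b\ge\max(M,\log^3T)$. Let $Z_k=f(\widehat S_k)\in\mathbb R^D$ for a fixed function $f$. Suppose $Z_k$ has mean $\mu$ and covariance $\Sigma$, with $\|\Sigma\|\le\tau^2$ and $\operatorname{tr}\Sigma\le K\tau^2$. There is an absolute constant $C_1$ such that
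$$\mathbb P\big(\|\mathrm{Center}(Z_1,\dots,Z_K)-\mu\|>4C_1t\tau\big)\le t^{-K/800}\qquad(1\le t\le T^2).$$

*Proof of Theorem 3.1.* There are at most $Ce^{7s\ell}$ pairs $(v,\omega)\in\mathcal N\times G$.

(a) By Lemma B.1, $\operatorname{Re}v^\dagger\widehat S_k(\omega)v$ has variance at most $CM/b\le Cms\ell/T$. Apply Lemma B.2 with $D=1$, $t=e$ and $C_0\ge8000$. Each median in (3.2) is within $r=C\sqrt{ms\ell/T}$ of $v^\dagger S_M(\omega)v$, except with probability $e^{-10s\ell}$.

So with probability at least $1-e^{-2\ell}$, the objective (3.2) is at most $r$ at $S_M(\omega)$ for every $\omega\in G$. It is then at most $r$ at $H(\omega)$, which gives $\|H-S_M\|_{\mathrm{op},s}\le4r$ on $G$. Since $\mathcal VS_M=S_M$, the claim follows from (3.1).

(b) We use Theorem 1 of Merlevède et al. (2011) in its form for strong mixing. Let $\xi_k$ be centered real variables with mixing coefficients at most $\exp(-cu^{\gamma_1})$ and with $\mathbb P(|\xi_k|>x)\le\exp(1-x^{\gamma_2/2})$. Then, for $n\ge4$ and $x>1$,
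$$\mathbb P\Big(\Big|\sum_{k\le n}\xi_k\Big|\ge x\Big)\le ne^{-x^\gamma/C}+e^{-x^2/\{C(1+nV)\}}+\exp\Big(-\frac{x^2}{Cn}e^{x^{\gamma(1-\gamma)}/(C\log^\gamma x)}\Big).$$
Here $V=\sup_{a,k}\{\operatorname{Var}\varphi_a(\xi_k)+2\sum_{j>k}|\operatorname{Cov}(\varphi_a(\xi_k),\varphi_a(\xi_j))|\}$, and $\varphi_a$ clips to $[-a,a]$.

Fix $(v,\omega)$, and cut $B$ into $n\asymp T/M$ adjacent intervals $B'_k$ of length $M$. Put $\xi_k=\operatorname{Re}v^\dagger(\widehat S_{B'_k}-S_M)(\omega)v/(CM)$. For $C$ large, the tail condition follows from Minkowski's inequality and the bound $\|v^\dagger X_0\|_{L^p}\lesssim p^{1/\gamma_2}$. The mixing coefficient of $(\xi_k)$ is at most $1/4$ at every lag, and at most $\alpha((u-3)M)$ at lags $u\ge4$.

Lemma B.1 gives $\operatorname{Var}\xi_k\le C/M^2$, and clipping does not increase variance. Using Cauchy–Schwarz at lags up to $3$ and (E.1) at larger lags, we get $V\le C/M^2+Ce^{-cM}\le C/M^2$.

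Take $x=C'\sqrt{Ts\ell/M^3}$. Then $x\ge T^{1/3}$ and $x^\gamma\ge c(C')^\gamma s\ell$. For $C'$ large, each of the three terms is at most $e^{-10s\ell}$. A union bound shows that all the errors on $\mathcal N\times G$ are at most $CMx/n\le C\sqrt{ms\ell/T}$. The net inequality and (3.1) finish the proof. □

## C Proofs of Theorems 4.1 and 4.2

The following lemma is also proved in Appendix E. It shows in particular that the common support assumed by Lu et al. (2016) is automatic.

**Lemma C.1.** There is a constant $w>0$ such that $\Pi$ extends to an analytic, $1$-periodic, idempotent function on $|\operatorname{Im}z|<w$, with $\|\Pi(z)\|\le C$. All its nonzero rows lie in one set $J$ with $|J|\le s$. For $C_0$ large, its Fourier sum $\Pi_N$ of degree $N$ satisfies $\|\Pi_N(z)-\Pi(z)\|_F\le1/T$ on $|\operatorname{Im}z|\le w/2$.

Put $\psi^2=s(qm+\ell)/T$ in the pooled version, and $\psi^2=ms(q+\ell)/T$ in the local version. By Assumption 4, $\psi$ is at most $T^{-\varepsilon/2}$ times a power of $\log T$.

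### C.1 The Noise in One Round

**Lemma C.2.** In round $p$, let $\Xi=Y-SU^{(p-1)}$. With probability at least $1-4e^{-4\ell}$,
$$\max_{|I|\le2\widehat s}\|\Xi_I\|_\Omega\le C(N-p+1)\psi .$$

*Proof.* Rounding changes each frame by at most $\sqrt{2q\widehat s}\,T^{-2}\le1/T$ in Frobenius norm. So $\|\bar U(\omega)\|\le2$ and $\|S_M\bar U-SU^{(p-1)}\|_\Omega\le C\sqrt q/T\le C\psi$. It remains to bound $Y-S_M\bar U$. In Steps 1 and 2 we treat $\bar U$ as deterministic.

*Step 1: one row.* Let $\Sigma$ be the covariance of $|\Omega|^{-1/2}Z_{jk}$. Applying Lemma B.1 to each complex coordinate gives
$$\operatorname{tr}\Sigma\le4C_*q(2M+1)/b.$$
Every unit linear functional of the centered vector has the form
$$\operatorname{Re}\sum_{|h|\le M}e_j^\dagger(\widehat R_{B_k,h}-R_h)v_h,\qquad v_h=|\Omega|^{-1/2}\sum_{\omega\in\Omega}e^{-2\pi ih\omega}\bar U(\omega)a(\omega),$$
where $\sum_\omega\|a(\omega)\|^2=1$.

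In the local version, $\sum_h\|v_h\|^2\le4(2M+1)$, and we put $\tau^2=4C_*(2M+1)/b$. In the pooled version, the discrete Parseval identity and $2M+1\le L$ give $\sum_h\|v_h\|^2\le4$, and we put $\tau^2=4C_*/b$. This is the gain from pooling.

In both versions, Lemma B.1 and the choice of $K$ give
$$\|\Sigma\|\le\tau^2,\qquad\operatorname{tr}\Sigma\le K\tau^2,\qquad s\tau^2\le C(N-p+1)^2\psi^2 .$$
Let $r_j=\|(Y-S_M\bar U)_{\{j\}}\|_\Omega/(4C_1\tau)$. Algorithm 2 commutes with scaling, and $K\ge1600\ell$. Hence Lemma B.2 yields $\mathbb P(r_j>t)\le t^{-2\ell}$ for $1\le t\le T^2$.

*Step 2: all rows.* Integrating this tail gives $\mathbb E\min(r_j,T^2)^\ell\le2$. Since $d\le Te^\ell$, we also have $\mathbb P(\max_jr_j>T^2)\le dT^{-4\ell}\le e^{-4\ell}$. By Markov's inequality, $\sum_jr_j^\ell\le de^{4\ell}$ with probability at least $1-3e^{-4\ell}$. On this event, Hölder's inequality and $d/\widehat s\le e^\ell$ give
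$$\sum_{j\in I}r_j^2\le(2\widehat s)^{1-2/\ell}(de^{4\ell})^{2/\ell}\le2e^{10}\,\widehat s\qquad\text{for all }|I|\le2\widehat s. \tag{C.1}$$

*Step 3: random $\bar U$.* The rounded array takes values in a fixed finite set $\mathcal U$ with
$$\log|\mathcal U|\le L\Big\{\log\binom d{\widehat s}+2q\widehat s\log(2T^2+1)\Big\}\le CT^{1-\varepsilon}\log^2T .$$
For $u\in\mathcal U$, let $A_u$ be the event that (C.1) fails when $u$ is used in place of $\bar U$. This event depends only on the second half of segment $p$, while $\bar U$ depends only on observations before that segment. The separation is at least $n_p/2\ge cT/\log^2T$. Therefore
$$\mathbb P(A_{\bar U})=\sum_u\mathbb P(\bar U=u,A_u)\le3e^{-4\ell}+|\mathcal U|e^{-cT/\log^2T}\le4e^{-4\ell},$$
where the last step uses $\ell\le2T^{1-\varepsilon}$. □

### C.2 Contraction

Work on the event where Lemma A.1 holds and Lemma C.2 holds in every round of every run. Its complement has probability at most $4e^{-2\ell}+4NLe^{-4\ell}\le e^{-\ell}$. Put
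$$x_p=\|\Pi^\perp U^{(p)}\|_\Omega,\qquad\theta=\delta/\bar\lambda,$$
so that $\lambda_{q+1}\le(1-\theta)\lambda_q$. We prove by induction that
$$x_p\le(1-\theta/2)x_{p-1}+C(N-p+1)\psi. \tag{C.2}$$
If (C.2) holds in the earlier rounds, then $\sqrt L\,x_{p-1}\le\sqrt L(x_0+CN\psi)=o(1)$, uniformly in $p$.

Write $U=U^{(p-1)}$ and decompose $Y=\Theta+E+\Xi$, where $\Theta=S\Pi U$ and $E=S\Pi^\perp U$. Since $\Theta=\Pi\Theta$, the rows of $\Theta$ outside $J$ vanish. With $I=J\cup\widehat J$,
$$Y_{\widehat J}=\Theta+E_I+\zeta,\qquad\zeta=\Xi_I-Y_{J\setminus\widehat J}.$$
If $\widehat s=d$, then $J\setminus\widehat J$ is empty. Otherwise $|J\setminus\widehat J|\le|\widehat J\setminus J|/C_0$. In either case, the selection rule gives
$$\|Y_{J\setminus\widehat J}\|_\Omega\le C_0^{-1/2}\|Y_{\widehat J\setminus J}\|_\Omega=C_0^{-1/2}\|(E+\Xi)_{\widehat J\setminus J}\|_\Omega.$$
Consequently,
$$\|\zeta\|_\Omega\le2\|\Xi_I\|_\Omega+C_0^{-1/2}\bar\lambda\,x_{p-1}. \tag{C.3}$$

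Fix $\omega\in\Omega$, and put $x=\|\Pi^\perp U(\omega)\|_F$ and $z=\|\zeta(\omega)\|_F$. Each is at most $\sqrt L$ times the corresponding $\Omega$-norm, so each is $o(1)$. In particular, $2x+z/\delta\le\theta/3$.

The smallest singular value of $\Theta(\omega)$ is at least $\lambda_q(1-x)$, and $\|E_I(\omega)\|_F\le\lambda_{q+1}x$. Since $\lambda_q\ge\delta$, the smallest singular value of $Y(\omega)_{\widehat J}$ is at least $\lambda_q(1-\theta/3)$. As $\Pi^\perp\Theta=0$,
$$\|\Pi^\perp U^{(p)}(\omega)\|_F\le\frac{\lambda_{q+1}x+z}{\lambda_q(1-\theta/3)}\le\Big(1-\frac{2\theta}3\Big)x+\frac{2z}\delta .$$
Take root mean squares over $\Omega$ and insert (C.3). For $C_0\ge144/\theta^4$, this proves (C.2).

Iterating (C.2), with $C_0$ large enough that $(1-\theta/2)^N\le1/T$, we obtain
$$x_N\le\frac{x_0}T+C\psi\sum_{k\ge1}k(1-\theta/2)^{k-1}\le C\psi. \tag{C.4}$$

### C.3 Interpolation and Filters

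We have $\widetilde\Pi-\Pi_N=\mathcal V(U^{(N)}U^{(N)\dagger}-\Pi_N)$. Also, $\widehat\Pi$ is a nearest rank-$q$ orthogonal projection to $\widetilde\Pi$ in Frobenius norm, so $\|\widehat\Pi-\Pi\|_F\le2\|\widetilde\Pi-\Pi\|_F$.

In the local version, (C.4), Lemma C.1 and the first bound in (3.1) now prove Theorem 4.1. □

In the pooled version, the second bound in (3.1) gives
$$\int_0^1\|\widetilde\Pi-\Pi_N\|_F^2+\int_0^1\|\widehat\Pi-\Pi\|_F^2\le C\psi^2. \tag{C.5}$$
By (2.1), the transfer function $\widehat\Pi$ has excess error at most $C\psi^2$. It remains to justify the finite filters.

The function $\widetilde\Pi-\Pi_N$ is a trigonometric polynomial of degree less than $2N$. By (C.5), its coefficients have norm at most $T^{-\varepsilon/3}$. Put $w'=\min\{w/2,\varepsilon/(24\pi C_0)\}$. On $|\operatorname{Im}z|\le w'$,
$$\|\widetilde\Pi(z)-\Pi(z)\|\le4NT^{-\varepsilon/3}e^{4\pi Nw'}+T^{-1}=o(1).$$
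Since $\Pi(z)$ is idempotent, its resolvent is $\Pi/(\lambda-1)+(\mathbf I-\Pi)/\lambda$, which is bounded on $|\lambda-1|=1/2$. Hence
$$\frac1{2\pi i}\oint_{|\lambda-1|=1/2}(\lambda-\widetilde\Pi(z))^{-1}\,d\lambda$$
is an analytic, periodic extension of $\widehat\Pi$, bounded by a constant. By Cauchy's estimate, $\|\widehat\Pi'\|\le C$ on $|\operatorname{Im}z|\le w'/2$.

On the real line, the coefficient in (4.2) is skew-Hermitian, so $W$ remains a frame. Differentiating $\widehat\Pi^2=\widehat\Pi$ gives $\widehat\Pi'=\widehat\Pi'\widehat\Pi+\widehat\Pi\widehat\Pi'$ and $\widehat\Pi\widehat\Pi'\widehat\Pi=0$. These identities show that $\widehat\Pi W$ also solves (4.2). By uniqueness, $\widehat\Pi W=W$, and so $WW^\dagger=\widehat\Pi$.

In particular, $W(1)$ and $W(0)$ have the same range, so $\Gamma$ exists. Uniqueness also gives $W(z+1)=W(z)e^{i\Gamma}$. Thus $\widehat U$ is analytic and $1$-periodic, with $\widehat U\widehat U^\dagger=\widehat\Pi$ on the real line. By Gronwall's inequality, $\|\widehat U\|\le C$ on $|\operatorname{Im}z|\le w'/2$.

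The Fourier coefficients of $\widehat U$ therefore decay geometrically, and degree $\lceil C\log T\rceil$ gives $\sup_\omega\|\widehat{\mathbf C}-\widehat U\|\le T^{-2}$. The matrix $\widehat{\mathbf C}\widehat{\mathbf B}-\widehat\Pi$ has rank at most $2q$ and norm at most $3T^{-2}$. It changes the compression error by at most $CqT^{-2}$.

All nonzero rows of $\widetilde\Pi$, $\widehat U$ and $\widehat{\mathbf C}$ lie in the final set $\widehat J$. Finally, $\log\log T\le\gamma_1m$, so $\psi^2$ has the stated order. This proves Theorem 4.2. □

## D Proof of Theorem 4.3

*The processes.* Let $n=\lceil c_*m\rceil$, where $c_1(2c_*)^{\gamma_1}=\varepsilon/6$. Consider arrays $A=(A_0,\dots,A_{n-1})$ of real $(d-q)\times q$ matrices with a common support of at most $s-q$ rows. We require $|A|^2:=\sum_h\|A_h\|_F^2\le T^{-\varepsilon/2}$. For independent standard Gaussian vectors $z_t\in\mathbb R^d$ and $f_t\in\mathbb R^q$, put
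$$X_t=\sqrt\delta\left\{z_t+\begin{pmatrix}f_t\\ \sum_hA_hf_{t-h}\end{pmatrix}\right\}.$$
The spectral density is $S_A=\delta(\mathbf I+\Phi_A\Phi_A^\dagger)$, where
$$\Phi_A(\omega)=\begin{pmatrix}\mathbf I_q\\A(\omega)\end{pmatrix},\qquad A(\omega)=\sum_hA_he^{-2\pi ih\omega},\qquad\|A(\omega)\|\le\sqrt n\,|A|\le T^{-\varepsilon/5}.$$
The projection $\Pi_A$ has the same range as $\Phi_A$. Assumption 1 holds, and $\delta\mathbf I\preceq S_A\preceq3\delta\mathbf I$.

We next check Assumption 2. Clearly $\alpha(u)=0$ for $u\ge n$. Consider a linear functional of the past and one of the future, each with a coefficient sequence of $\ell_2$-norm one. Each has variance at least $\delta$. Their covariance is unchanged if the constant matrix $S_0$ is subtracted from $S_A$. So it is at most $\sup_\omega\|S_A-S_0\|\le3\delta T^{-\varepsilon/5}$ in modulus.

For jointly Gaussian families, the $\alpha$-coefficient is at most the largest correlation between linear functionals (Kolmogorov and Rozanov, 1960). Hence, for $1\le u<n$,
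$$\alpha(u)\le3T^{-\varepsilon/5}\le T^{-\varepsilon/6}\le e^{-c_1n^{\gamma_1}}.$$
The process therefore belongs to $\mathcal G$.

*Divergence and separation.* Conditionally on $(f_t)$, the parameter $A$ is a Gaussian mean shift. By data processing, the laws of the sample satisfy
$$\mathrm{KL}(\mathbb P_A\|\mathbb P_0)\le T|A|^2/2. \tag{D.1}$$
The matrix $(-A'(\omega),\mathbf I)$ annihilates $\Pi_{A'}(\omega)$. It follows that $(-A'(\omega),\mathbf I)(\Pi_A-\Pi_{A'})\Phi_A=A(\omega)-A'(\omega)$. Both outer factors have norm at most $\sqrt2$, so
$$\|\Pi_A(\omega)-\Pi_{A'}(\omega)\|_F\ge\tfrac12\|A(\omega)-A'(\omega)\|_F. \tag{D.2}$$

Given any filters, let $P(\omega)$ be a rank-$q$ orthogonal projection whose range contains that of $\mathbf C(\omega)$. Then $(\mathbf I-P)(\mathbf I-\mathbf{CB})=\mathbf I-P$. By (2.1), the integrand of the excess error $\mathcal E_A$ under $A$ is at least $\frac\delta2\|P-\Pi_A\|_F^2$. Combining this with (D.2) and Parseval's identity,
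$$\mathcal E_A+\mathcal E_{A'}\ge\frac\delta{16}|A-A'|^2. \tag{D.3}$$

*Testing.* We use Fano's inequality in the following form. If $k\ge2$ laws are each within divergence $(\log k)/10$ of a common law, then every test errs with probability at least $1/4$ under one of them.

We also use two packing bounds. The unit ball of $\mathbb R^D$ contains $2^D$ points at mutual distance at least $1/2$. Its $r$-sparse vectors contain a $1/2$-separated set of log-cardinality at least $cr\log(eD/r)$. The second bound follows from Massart (2007, Lemma 4.10) when $r\le D/4$, and from the first bound otherwise.

Put $D_1=s\{q+\log(ed/s)\}$, and recall that $s-q\ge s/2$. We may pack either the matrices on $s-q$ fixed rows, or the matrices with one $(s-q)$-sparse nonzero column. The larger packing is a $1/2$-separated set $\mathcal Q$ in the Frobenius unit ball with $\log|\mathcal Q|\ge cD_1$. For $Q\in\mathcal Q$, take
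$$A_h=aQ/\sqrt n\quad(0\le h<n),\qquad a^2=c'D_1/T .$$
Assumption 4 gives $|A|^2\le T^{-\varepsilon/2}$. For $c'$ small, (D.1) shows that Fano's inequality applies. Distinct members satisfy
$$|A-A'|\ge a/2,\qquad\|A(0)-A'(0)\|_F\ge a\sqrt n/2.$$

Given an estimator, select the member under which its loss is smallest. Whenever this test errs, (D.2) gives the inequality in (b), and (D.3) gives $\mathcal E\ge cD_1/T$.

For (c), the first column of $S_A(0)-S_{A'}(0)$ contains the vector $\delta\{A(0)-A'(0)\}$, which is $2(s-1)$-sparse. Its $s-1$ largest entries carry at least half of its squared norm. The principal submatrix on these coordinates and the first coordinate gives $\|S_A(0)-S_{A'}(0)\|_{\mathrm{op},s}\ge ca\sqrt n$. This proves (c).

Finally, fix $s-q$ rows and pack the ball $|A|\le a$ among all arrays on these rows. Its dimension is $D_2=(s-q)qn$. With $a^2=c'D_2/T$, the same argument gives $\mathcal E\ge cD_2/T$. Taking the larger of the two bounds proves (a). □

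## E Auxiliary Lemmas

### E.1 Proof of Lemma B.1

Let $\xi,\eta$ be functions of the past and of the future, separated by lag $u$, and let $1/p+1/p'<1$. The inequality of Davydov (1968) states that
$$|\operatorname{Cov}(\xi,\eta)|\le C\alpha(u)^{1-1/p-1/p'}\|\xi\|_{L^p}\|\eta\|_{L^{p'}}. \tag{E.1}$$
Taking $p=p'=\nu$ bounds $\|R_h\|$.

Consider four variables, each of the form $v^\dagger X_t$ or its conjugate, with $\|v\|=1$. Suppose their times have diameter $\Delta>0$. They split into two groups separated by at least $\Delta/3$. By (E.1) and Hölder's inequality, the mean of any subproduct factorizes across this gap, up to an error $C\alpha(\lceil\Delta/3\rceil)^{1-4/\nu}$. The joint cumulant is a fixed polynomial in these bounded means, and it vanishes under exact factorization. So its modulus is at most $Ce^{-c\Delta}$.

Let $\xi_{t,h}=u_h^\dagger X_{t+h}X_t^\dagger v_h$ and $a_h=\|u_h\|\|v_h\|$. The covariance of $\xi_{t,h}$ and $\xi_{t+u,h'}$ is one cumulant plus two products of second moments. Hence
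$$|\operatorname{Cov}(\xi_{t,h},\xi_{t+u,h'})|\le Ca_ha_{h'}\big\{e^{-c(|u|+|u+h'-h|)}+e^{-c(|u-h|+|u+h'|)}\big\}.$$
The expression in braces has a bounded sum over $(u,h')$ for fixed $h$, and over $(u,h)$ for fixed $h'$. Use $2a_ha_{h'}\le a_h^2+a_{h'}^2$, sum over $t\in B$ and all $u,h,h'$, and divide by $|B|^2$. □

### E.2 Proof of Lemma B.2

*Step 1: counting bad blocks.* Put $\Lambda=\log_2(2K)$. Let $A_k$ be events determined by $\widehat S_k$, with $\mathbb P(A_k)\le\beta$ and $e^{-c_1b/\Lambda}\le\beta\le1/2$. We claim that, for $0<\eta\le1$,
$$\mathbb P(\text{at least }\eta K\text{ of the }A_k\text{ occur})\le2^K(2\beta)^{\eta K/4}. \tag{E.2}$$

Let $p_n$ be the largest probability of an intersection of $n$ of these events. Dropping the $g$ middle events gives $p_{2n+g}\le p_n^2+e^{-c_1(g+1)b}$ whenever $2n+g\le K$. Define $n_0=1$ and $n_{j+1}=2n_j+\lfloor2^{j+1}/\Lambda\rfloor$, so that $n_j\le2^j(1+j/\Lambda)$.

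The numbers $y_j=p_{n_j}/\beta^{2^j}$ satisfy $y_0\le1$ and $y_{j+1}\le y_j^2+1$. By induction, $y_j\le2^{2^j}-1$. For $2\le n\le K$, choose $j$ with $2^{j+1}\le n<2^{j+2}$. Then $n_j\le n$, so $p_n\le(2\beta)^{n/4}$. This bound also holds for $n=1$. A union bound over subsets proves (E.2).

*Step 2: all directions.* Put $r=C_1t\tau$, and let $n(g)$ be the number of $k$ with $|\langle Z_k-\mu,g\rangle|>r$. We show that, with probability at least $1-t^{-K/800}$,
$$n(v)\le K/200\quad\text{for every unit vector }v. \tag{E.3}$$

Consider the random set $\mathcal D=\{g:g^\top\Sigma g\le8\tau^2,\ n(g)\ge K/400\}$. Let $\beta=8/(C_1t)^2$. It lies in the range of Step 1, because $t\le T^2$ and $b/\Lambda\ge c\log^2T$. For each fixed $g$, Chebyshev's inequality and (E.2) give $\mathbb P(g\in\mathcal D)\le2^K(2\beta)^{K/1600}$.

Suppose a unit vector $v$ violates (E.3). For every $g$, one of $n(v+g)$ and $n(v-g)$ is at least $K/400$. Let $g\sim N(0,\mathbf I/K)$. By symmetry, $n(v+g)\ge K/400$ with probability at least $1/2$. Also, $\mathbb E(v+g)^\top\Sigma(v+g)\le2\tau^2$. By Markov's inequality, $\mathcal D$ has mass at least $1/4$ under $N(v,\mathbf I/K)$.

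The density of this law with respect to $N(0,\mathbf I/K)$ has second moment $e^K$. By Cauchy–Schwarz, $\mathcal D$ has mass at least $e^{-K}/16$ under $N(0,\mathbf I/K)$. Fubini's theorem and Markov's inequality bound the probability of this event by $16(2e)^K(2\beta)^{K/1600}$. For $C_1$ large, this is at most $t^{-K/800}$.

*Step 3: the iteration.* Assume (E.3). Let $\kappa^2$ be the minimum in Algorithm 2 at the current point $x$. We first show that
$$\kappa\le4(r+\|x-\mu\|). \tag{E.4}$$
By the minimax theorem, there is $Q\succeq0$ of trace one such that $\sum_kw_k(Z_k-x)^\top Q(Z_k-x)\ge\kappa^2$ for all admissible weights. More than $K/2$ indices must satisfy $(Z_k-x)^\top Q(Z_k-x)\ge\kappa^2$. Otherwise, uniform weights on the remaining indices would give a contradiction.

Let $g\sim N(0,Q)$. For each such index, the events $|\langle Z_k-x,g\rangle|\ge\kappa/2$ and $\|g\|\le2$ hold together with probability at least $0.6-0.25$. So some $g$ with $\|g\|\le2$ satisfies the first inequality for at least $K/6$ indices. By (E.3), one of these indices has $|\langle Z_k-\mu,g\rangle|\le2r$. This proves (E.4).

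Let $w$ be the minimizing weights, and let $x^+=\sum_kw_kZ_k$. For a unit vector $v$, the indices counted by $n(v)$ have total weight at most $1/100$. By Cauchy–Schwarz and (E.4),
$$|\langle x^+-\mu,v\rangle|\le r+\frac1{10}\Big(\sum_kw_k\langle Z_k-\mu,v\rangle^2\Big)^{1/2}\le r+\frac{\kappa+\|x-\mu\|}{10}\le1.4r+\frac{\|x-\mu\|}2 .$$
By (E.3), the coordinatewise median is within $\sqrt D\,r$ of $\mu$. After $\lceil\log_2D\rceil$ steps, the error is at most $r+2.8r<4r$. □

### E.3 Proof of Lemma C.1

By Lemma B.1 and $\gamma_1\ge1$, the function $S$ is analytic with bounded derivative in a strip of constant width. Choose $w$ within this width so that $\|S(z)-S(\omega)\|\le\delta/4$ whenever $\omega$ is real and $|z-\omega|\le w$.

Take the circle whose diameter is $[\lambda_q(\omega)-\delta/2,\lambda_1(\omega)+\delta/2]$. It is at distance at least $\delta/2$ from the spectrum of $S(\omega)$. So the resolvent of $S(z)$ has norm at most $4/\delta$ on it. The associated Riesz projection is analytic and bounded on $|z-\omega|<w$, and it equals $\Pi(z)$ for real $z$. By the identity theorem, these local extensions agree and are periodic.

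Each row of $\Pi$ is analytic, so it vanishes either identically or at finitely many points of $[0,1)$. At a frequency outside these finite sets, every row that is not identically zero is nonzero. By Assumption 1, there are at most $s$ such rows.

The $h$th Fourier coefficient of $\Pi$ therefore has Frobenius norm at most $C\sqrt s\,e^{-2\pi w|h|}$. On $|\operatorname{Im}z|\le w/2$, the truncation error is at most $C\sqrt T\,e^{-\pi wN}$. This is at most $1/T$ for $C_0$ large. □
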